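# Sparse functional linear regression with non-Gaussian scores: oracle properties without eigenvalue gaps and their computational cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional linear regression when the coefficient function is sparse in the unknown Karhunen–Loève basis of a regressor with independent scores. No condition is placed on the spacing of the eigenvalues or on the location of the relevant components. For Gaussian scores, sparsity then does not improve the minimax prediction rate $n^{-1/2}$. For every other score distribution with a finite fourth moment, we show that not knowing the basis costs only $O(n^{-1})$, however many components are relevant. Our estimator satisfies the oracle inequality of the known-basis problem and selects the relevant eigenfunctions consistently. When their number grows, it is asymptotically equivalent to least squares on the true relevant scores. We find the minimax rate throughout the transition between the Gaussian and non-Gaussian cases. We also give a polynomial-time estimator, and prove that its exponent matches a lower bound for low-degree polynomials. For scores with nonzero excess kurtosis and an arbitrary trace-class covariance, this rate is $n^{-3/5}$, whereas the minimax rate is $n^{-1}\log n$.

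*AMS subject classifications:* primary 62R10; secondary 62J07, 62H25, 62C20.

*Keywords:* Functional data analysis; Karhunen–Loève expansion; Sparsity; Oracle properties; Independent components; Statistical–computational gap.

## 1. Introduction

We consider the model $Y=\int_{\mathcal I}\beta X+\varepsilon$, where $X$ is a centered random function with Karhunen–Loève expansion $X=\sum_j\pi_j^{1/2}\eta_j\psi_j$. Lee and Park [15] proposed to take $\beta=\sum_{j\in J}\beta_j\psi_j$ for a small unknown set $J$ of indices, not necessarily consecutive. If the eigenfunctions $\psi_j$ were known, one could attain a prediction error of order $|J|n^{-1}\log n$, whatever the eigenvalues $\pi_j$ and wherever $J$ lies.

The need to estimate the eigenfunctions limits the theory of [15] in three ways. The eigenvalues must satisfy $\pi_j-\pi_{j+1}\ge cj^{-a-1}$. The indices in $J$ must be $o(n^{1/(2a+2)})$. Finally, the oracle used for comparison is itself built from empirical eigenfunctions, so their error is part of the benchmark. We ask when one can compete with an oracle that knows the eigenfunctions.

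We answer this question for independent scores $\eta_j$. This assumption is used, for example, in functional additive modeling [19], and it holds in the simulations of [15], where the scores are uniform. The answer has two parts.

Statistically, the Gaussian law is the only obstruction. When the relevant scores are non-Gaussian, all three limitations disappear (Theorems 1 and 2). If $\gamma$ measures their departure from normality and $|J|\le s$, the minimax risk is of order $\min\{n^{-1/2},(s\log n+\gamma^{-2})/n\}$ (Theorem 3).

Computationally, the unknown basis appears to remain costly even when $|J|=1$. We identify an exponent that depends on the decay of the eigenvalues and on the order of a nonzero cumulant. It is attained in polynomial time (Theorem 4) and cannot be improved by polynomials of low degree (Theorem 5).

Regression on empirical principal components is studied in [4,11,14], and Silin and Fan [22] give risk bounds for thresholding in that basis. For Gaussian data, the dependence of eigenspace estimation on the gaps is unavoidable [24]. That non-Gaussianity identifies directions is the principle of independent component analysis [7], and criteria based on characteristic functions appear in [6,9]. Our Lemma 2 adapts the classical finite-difference proof of the Darmois–Skitovich theorem; see [16] for other stability results.

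The closest work is that of Auddy and Yuan [1]. For $d$ sources with more than eight moments and excess kurtosis bounded away from zero, they show that order $d$ observations suffice statistically, while low-degree methods need about $d^2$. The threshold $d^{r/2}$ for a cumulant of order $r$ is familiar from non-Gaussian component analysis; see [8]. Here the dimension is infinite, the data cannot be whitened, and infinitely many scores may be Gaussian. Moreover, the response changes the computational threshold. Related benefits of side information were found for tensor PCA [18] and for gradient descent [2]. We are not aware of earlier results of the above kinds for functional regression.

Section 2 presents the estimator and its statistical theory. Section 3 treats computation, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Methodology and theory

### 2.1. Model and conditions

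We observe $n$ independent copies of $(X,Y)$, where
$$Y=\langle X,\beta\rangle+\varepsilon,\qquad X=\sum_{j\ge1}\pi_j^{1/2}\eta_j\psi_j,\qquad \beta=\sum_{j\ge 1}\beta_j\psi_j .$$
The $\psi_j$ are orthonormal in $L_2(\mathcal I)$, $\pi_1\ge\pi_2\ge\dots\ge0$, $E\eta_j=0$ and $E\eta_j^2=1$. Ties among the eigenvalues are allowed. Let $K$ be the covariance operator, $\|b\|_K^2=\langle b,Kb\rangle$ and $J=\{j:\beta_j\ne0\}$. The excess prediction error of an estimate $b$ is $\|b-\beta\|_K^2$. We assume:

**(C1)** $E\|X\|^2\le1$ and $\|\beta\|\le1$. The error is independent of $X$, has variance $\sigma^2$, and satisfies $Ee^{t\varepsilon}\le e^{t^2/2}$ for all $t$.

**(C2)** The $\eta_j$ are independent and $E\eta_j^4\le L$.

The constants in (C1) fix the units. Below, $c$ and $C$ denote positive constants that depend only on $L$ and on other parameters declared fixed.

Put $\phi_j(t)=|Ee^{it\eta_j}|^2$ and $\underline\phi_j(t)=\min_{|u|\le2t}\phi_j(u)$. We measure non-Gaussianity by
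$$\gamma_j=\sup_{t>0}\,(1+t)^{-3}\,\underline\phi_j(t)^4\,|\phi_j(2t)-\phi_j(t)^4|\in[0,1].$$
This index vanishes exactly when $\eta_j$ is Gaussian. Indeed, if $\gamma_j=0$, then $\phi_j(t)=\phi_j(2^{-k}t)^{4^k}\to e^{-t^2}$ on the largest interval around zero where $\phi_j>0$. By continuity that interval is the whole line, and Cramér's decomposition theorem applies.

### 2.2. Estimation of the basis and penalized least squares

Suppose for simplicity that $4$ divides $n$, and split the sample into halves. From the first half form the $n/4$ differences $D_i=X_{2i}-X_{2i-1}$, and let $\hat\varphi(x)$ be the average of $\cos\langle x,D_i\rangle$.

For an orthonormal system $U=(u_1,\dots,u_n)$ and $S\subset\{1,\dots,n\}$, let $P_S$ be the projection on the span of $\{u_l:l\in S\}$. With $S^c=\{1,\dots,n\}\setminus S$, define
$$\Delta(U;f)=\max_S\,\sup_x\frac{|f(x)-f(P_Sx)f(P_{S^c}x)|}{1+\|x\|}.$$

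Adjoin to $L_2(\mathcal I)$ a sequence of auxiliary orthonormal vectors, on which $K$ vanishes. They do not affect predictions and can be dropped from the final estimate. Let $\mathcal S$ be spanned by the $D_i$ and by as many of the first auxiliary vectors as are needed to make its dimension $n$. We take $\hat U$ to minimize $\Delta(U;\hat\varphi)$ over orthonormal bases of $\mathcal S$.

In Gram–Schmidt coordinates this is a continuous problem on a compact set, and it depends only on the matrix $(\langle D_i,D_k\rangle)$. We choose the minimizer as a measurable function of that matrix. Consequently, an orthogonal transformation of the $D_i$ transforms $\hat U$ in the same way.

On the second half, of size $m=n/2$, let $\hat b$ minimize
$$\frac1m\sum_i(Y_i-\langle X_i,b\rangle)^2+\frac{100\log n}{n}\,|b|_0\tag{2.1}$$
over $b=\sum_lb_l\hat u_l$ with $\|b\|\le2$. Here $|b|_0$ is the number of nonzero $b_l$. Exchange the two halves, and let $\hat\beta$ be the average of the two estimates. The procedure needs no dimension cut-off and no knowledge of the score distributions.

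### 2.3. Oracle properties

**Theorem 1.** *Under* (C1) *and* (C2),
$$E\|\hat\beta-\beta\|_K^2\le C\sum_{j\in J}\min\Big\{\pi_j\beta_j^2,\ \frac{\log n+\beta_j^2\gamma_j^{-2}}{n}\Big\}+\frac Cn .$$

Without the terms $\beta_j^2\gamma_j^{-2}$, this is the usual oracle inequality for thresholding in a known basis. If $\gamma_j\ge\gamma$ on $J$, those terms contribute at most $C/(n\gamma^2)$ in total. The set $J$ may be infinite.

Let $\hat\beta_{\rm or}$ be the least squares estimator over the span of the true eigenfunctions $\psi_j$, $j\in J$, computed from the whole sample. In the next theorem the model may change with $n$.

**Theorem 2.** *Assume* (C1) *and* (C2). *Suppose that $\inf_{j\in J}\gamma_j$ is bounded away from zero and that $n\inf_{j\in J}\pi_j\beta_j^2/\log n\to\infty$. Then:*

(i) *with probability tending to one,* (2.1) *selects exactly $|J|$ functions, and after changes of sign they can be labeled $\tilde\psi_j$, $j\in J$, so that $\sum_{j\in J}\|\tilde\psi_j-\psi_j\|^2=o_p(1)$;*

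(ii) $\|\hat\beta-\hat\beta_{\rm or}\|_K^2=O_p(n^{-1})$;

(iii) *if $|J|\to\infty$ and $\sigma$ is bounded away from zero, both estimators have excess prediction error $(1+o_p(1))\sigma^2|J|/n$.*

The signal condition is the usual one for selection in a known basis. If $\pi_j\asymp j^{-a}$ and the nonzero coefficients are of order one, it allows all indices that are $o((n/\log n)^{1/a})$.

### 2.4. The minimax rate

Let $\mathcal P(s,\gamma)$ be the class of models satisfying (C1) and (C2) with $|J|\le s$ and $\gamma_j\ge\gamma$ for $j\in J$.

**Theorem 3.** *Fix $L\ge3$ and $\epsilon>0$. There is $\gamma_0>0$ such that, for large $n$ and uniformly in $1\le s\le n^{1/2-\epsilon}$ and $0\le\gamma\le\gamma_0$,*
$$\inf_{\tilde\beta}\sup_{\mathcal P(s,\gamma)}E\|\tilde\beta-\beta\|_K^2\asymp\min\Big\{n^{-1/2},\ \frac{s\log n+\gamma^{-2}}n\Big\}.$$

The rate $n^{-1/2}$ is attainable without sparsity, and the lower bound for $\gamma=0$ uses Gaussian processes only. Thus sparsity begins to help at $\gamma\asymp n^{-1/4}$.

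## 3. Estimation in polynomial time

### 3.1. The computational exponent

Fix $a\ge1$, integers $r\ge3$ and $s\ge1$, and a constant $L$ that is large in terms of $r$. Let $\kappa_r$ denote the cumulant of order $r$. The class $\mathcal Q$ consists of the models satisfying (C1) and the following two conditions:

**(D1)** The $\eta_j$ are independent and $E\exp(\eta_j^2/L)\le2$. Also $|J|\le s$, and $|\kappa_r(\eta_j)|\ge1/L$ for $j\in J$.

**(D2)** $\sum_k\pi_k/(\pi_k+\lambda)\le L\lambda^{-1/a}$ for $0<\lambda\le1$.

Condition (D2) is automatic for $a=1$. For $a>1$ it holds, with a suitable $L$, when $\pi_k=O(k^{-a})$. The laws allowed for a relevant score form a weakly compact set that excludes the Gaussian, and $\gamma_j$ is lower semicontinuous in the law. Hence $\gamma_j\ge c$ on $J$, and Theorem 1 gives the risk bound $Cn^{-1}\log n$ on $\mathcal Q$.

Define
$$\alpha=\alpha(a,r)=\begin{cases}\dfrac{a(r-1)}{r-1+a(r-2)},&1\le a\le (r-1)/2,\\[2mm] 2a/r,&(r-1)/2\le a\le r/2,\\[1mm] 1,&a\ge r/2.\end{cases}$$

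**Theorem 4.** *There is a randomized estimator $\check\beta$, depending only on $r,s,L$ and computable from the $Y_i$ and the $\langle X_i,X_k\rangle$ in polynomially many arithmetic operations, such that for every $\epsilon>0$*
$$\sup_{\mathcal Q}E\|\check\beta-\beta\|_K^2=O(n^{-\alpha+\epsilon}).$$

**Theorem 5.** *Fix $a<r/2$ and $\epsilon>0$. There is a prior on models in $\mathcal Q$, having $|J|=1$, a common covariance operator of finite rank and a common value $\|\beta\|_K^2\asymp n^{-\alpha-\epsilon}$, with the following property. Every estimator whose coordinates are polynomials of degree at most $n^c$ in the coordinates of the data has Bayes risk at least $(1-o(1))\|\beta\|_K^2$.*

On these models, low-degree polynomials do no better asymptotically than the estimate zero. For $a=1$ the exponent is $2/3$ when $r=3$ and $3/5$ when $r=4$. As $r\to\infty$, it decreases to $a/(a+1)$, the usual exponent without sparsity; compare [5].

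### 3.2. The algorithm

Cut the sample into $O(\log^2n)$ batches of equal size. Each successive average $\hat E$ below uses a new batch, while parallel branches share their batches. Inner products are extended bilinearly to complex vectors, and $xy^\top$ denotes a rank-one operator. The constants $c_1,C_1,C_2$ depend only on $r$ and $L$.

Given a current fit $b$ and a scale $\lambda$, produce a list of functions as follows.

1. Put $W=(\hat E\,XX^\top+\lambda)^{-1/2}$. From groups of $r$ new curves form $V=r^{-1/r}\sum_{l=1}^r\omega^lWX_l$, where $\omega$ is a primitive $r$th root of unity. Write $\hat M(x)=\hat E\,\langle V,x\rangle^{r-2}VV^\top$.

2. Put $h=\hat E\,(Y-\langle X,b\rangle)WX$. Take as starting values a $c_1$-net of the unit sphere in the span of the $s$ leading left singular vectors of $\operatorname{Re}\hat M(h)$.

3. Put $\hat A=\operatorname{Re}\hat E[VV^\top\otimes\hat M(V)]$, using one inner and one outer batch. Let $\mathcal T$ be the span of the $WX_i$ in these batches. Then $\hat A$ acts on $\mathcal T\otimes\mathcal T$, which we identify with a space of square matrices. Let $g$ be standard Gaussian in that space. Minimize the operator norm $\|A-\hat A\|$ to within $1/n$, subject to
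$$E_g[(Ag)(Ag)^\top+(Ag)^\top(Ag)]\preceq C_1I .$$
This is a semidefinite program. For each of $n^{C_2}$ independent draws of $g$, add the leading left singular vector of $Ag$ to the starting values.

4. From each starting value, repeat $\lceil\log_2n\rceil$ times the update $u\mapsto\operatorname{Re}\hat M(u)u$ followed by normalization. Put $Wu/\|Wu\|$ on the list.

Let $\mathcal B_0=\{0\}$. Obtain $\mathcal B_t$ by adding to $\mathcal B_{t-1}$ all functions $b+zw$, where $b\in\mathcal B_{t-1}$, $z\in n^{-1}\mathbb Z\cap[-1,1]$, and $w$ is on the list for $b$ and some dyadic $\lambda\in[1/n,1]$. The estimator $\check\beta$ minimizes $\hat E(Y-\langle X,b\rangle)^2$ over $\mathcal B_s$. All lists have polynomial size, and all computations take place in the span of the data.

Step 1 uses Good's representation of cumulants [10]. Step 3 adapts the random contraction method of [20], and Step 4 is a version of FastICA [12]. Step 2 brings in the response, and is responsible for the first branch of $\alpha$.

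## 4. Concluding remarks

With independent non-Gaussian scores, the sparse Karhunen–Loève model is statistically almost as easy as a sparse model in a known basis. Independence is essential to our proofs, and is not assumed in [15]. Our lower bounds use tied eigenvalues, so they concern classes without a spacing condition.

Theorem 5 is an unconditional statement about polynomial estimators. For general polynomial-time algorithms it is evidence of hardness, not a proof. Theorem 4 treats fixed $s$, and the degree of its running time is large. Both of our estimators are meant to establish what is attainable, and practical versions remain to be developed.

## Appendix

### A.1. Proof of Theorem 1

Let $\varphi(x)=E\hat\varphi(x)=\prod_k\phi_k(\pi_k^{1/2}\langle x,\psi_k\rangle)$. Then $0\le\varphi\le1$ and $\varphi(x)\ge1-\|x\|_K^2$. By (C2), $E\langle X,x\rangle^4\le C\|x\|_K^4$. Hence there is $c_0\in(0,1/4]$ such that, whenever $\|x\|_K=1$, the function $\chi(t)=\varphi(tx)$ satisfies $\chi\ge1/2$ and $(\log\chi)''\le-1$ on $[0,2c_0]$. Integration gives
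$$\chi(c_0)\le e^{-c_0^2/2},\qquad \chi(t)\chi(t')-\chi(t+t')\ge tt'/2\quad(0\le t,t'\le c_0).\tag{A.1}$$

**Lemma 1.** *Let $Z=\sup_x|\hat\varphi(x)-\varphi(x)|/(1+\|x\|)$ and $\delta=6Z+9n^{-1/2}$. Then $\Delta(\hat U;\varphi)\le\delta$ and $E\delta^2\le C/n$.*

**Proof.** Let $P$ project on $\psi_1,\dots,\psi_{n/4}$. Since $\pi_k\le1/k$, we have $|\varphi(x)-\varphi(Px)|\le3n^{-1/2}\|x\|$. Extend these eigenfunctions to an orthonormal system $U^0$ of size $n$ whose span contains the $D_i$. For this system $\varphi(Px)=\varphi(PP_Sx)\varphi(PP_{S^c}x)$, so $\Delta(U^0;\varphi)\le9n^{-1/2}$.

An orthogonal map fixing the $D_i$ carries $U^0$ to a basis of $\mathcal S$ without changing $\Delta(\cdot;\hat\varphi)$. Also $|\Delta(U;\hat\varphi)-\Delta(U;\varphi)|\le3Z$ for every $U$. This proves the first claim.

Put $Z_k=\sup_{\|x\|\le2^k}|\hat\varphi(x)-\varphi(x)|$. Symmetrization and contraction give $EZ_k\le C2^kn^{-1/2}$, and the Efron–Stein inequality gives $\operatorname{var}Z_k\le C/n$. Since $Z\le2\sup_{k\ge0}2^{-k}Z_k$, we obtain $EZ^2\le C/n+C\sum_k4^{-k}\operatorname{var}Z_k\le C/n$. □

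**Lemma 2.** *Suppose $\Delta(U;\varphi)\le\delta$.*

(a) *There is a constant $C_0$ such that, if $\pi_j\gamma_j^2\ge C_0\delta^2>0$, then some $u\in\pm U$ satisfies $\langle u,\psi_j\rangle\ge0.8$ and*
$$\|u-\psi_j\|_K^2+\pi_j\|u-\psi_j\|^2\le C\delta^2/\gamma_j^2 .$$

(b) *Every $b=\sum_lb_lu_l$ satisfies $\sum_l\|u_l\|_K^2b_l^2\le C(\|b\|_K^2+\delta^2\|b\|^2)$.*

**Proof.** (a) Write $\phi=\phi_j$, $\bar\psi=\pi_j^{-1/2}\psi_j$ and $\ell(x)=\pi_j^{1/2}\langle x,\psi_j\rangle$. The number $\epsilon=\delta/(\gamma_j\pi_j^{1/2})$ is as small as we wish if $C_0$ is large. With $Q_S(x)=\varphi(P_Sx)\varphi(P_{S^c}x)$ we have
$$\varphi(x)=\phi(\ell(x))\,\varphi(x-\ell(x)\bar\psi),\qquad|\varphi(x)-Q_S(x)|\le\gamma_j\epsilon\,(1+\pi_j^{1/2}\|x\|).\tag{A.2}$$
Call $v$ *short* if $\pi_j^{1/2}\|v\|\le1$ and $\varphi(tv)\ge1/2$ for $|t|\le1$. We claim that
$$|\ell(v)\ell(w)|\le C\epsilon\quad\text{whenever $v,w$ are short, }P_Sv=v\text{ and }P_Sw=0.\tag{A.3}$$

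Let $\varpi=|\ell(v)\ell(w)|>0$, and fix $\tau>0$ with $\mu=\underline\phi_j(\tau)>0$. Put $p=\lceil\tau/|\ell(v)|\rceil$ and $q=\lceil\tau/|\ell(w)|\rceil$, so that $pq\le(1+\tau)^2/\varpi$. After multiplying $v$ and $w$ by numbers in $[-1,1]$, we may assume $\ell(v)=y:=\tau/p$ and $\ell(w)=z:=\tau/q$.

Apply the identity $Q_S(x+v+w)Q_S(x)=Q_S(x+v)Q_S(x+w)$ at $x=t\bar\psi$, for $-\tau\le t\le2\tau-y-z$. By (A.2),
$$|A\,\phi(t+y+z)\phi(t)-B\,\phi(t+y)\phi(t+z)|\le C\gamma_j\epsilon(1+\tau),$$
where $A$ and $B$ do not depend on $t$, and $B\ge\varphi(v)\varphi(w)\ge1/4$. Thus the ratio
$$R(t)=\frac{\phi(t+y)\phi(t+z)}{\phi(t+y+z)\phi(t)}\ge\mu^2$$
is within $C\gamma_j\epsilon(1+\tau)\mu^{-2}$ of $A/B$. The oscillation of $\log R$ is therefore at most $C\gamma_j\epsilon(1+\tau)\mu^{-4}$.

The sum of $\log R(t-\tau)-\log R(t)$ over $t=iy+kz$, $0\le i<p$, $0\le k<q$, telescopes to $\log\phi(2\tau)-4\log\phi(\tau)$. Hence
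$$|\phi(2\tau)-\phi(\tau)^4|\le C\gamma_j\epsilon(1+\tau)^3\mu^{-4}/\varpi .$$
Since $\tau$ is arbitrary, $\gamma_j\le C\gamma_j\epsilon/\varpi$. This is (A.3).

Next, $Q_S(t\bar\psi/2)\ge3/4-2\epsilon$ for $|t|\le1$, so $P_S\bar\psi/2$ and $P_{S^c}\bar\psi/2$ are short. By (A.3), $\|P_S\psi_j\|^2\|P_{S^c}\psi_j\|^2\le C\epsilon$ for every $S$.

The component $\psi^\perp$ of $\psi_j$ orthogonal to $U$ has $\|\psi^\perp\|^2<0.1$. Otherwise $x=c_0\pi_j^{-1/2}\psi^\perp/\|\psi^\perp\|^2$ would have $Q_S(x)=1$ and $\varphi(x)\le\phi(c_0)$, contradicting (A.1) and (A.2). Thus the numbers $\langle u_l,\psi_j\rangle^2$ have total at least $0.9$, and each partial sum is within $0.1$ of zero or of the total. One of them must be at least $0.7$. Call the corresponding signed vector $u$, and let $S$ consist of its index.

Write $u=\langle u,\psi_j\rangle(\psi_j+f)$, where $f\perp\psi_j$ and $\|f\|\le1$. We may assume $f\ne0$. Put $\rho^2=\|f\|_K^2+\pi_j\|f\|^2$ and $\bar\rho=\max(\rho,\pi_j^{1/2})$. The vector $w=c_0(f-\|f\|^2\psi_j)/\rho$ is short and orthogonal to $u$. Applying (A.3) to $P_S\bar\psi/2$ and $w$ gives $|\ell(w)|\le C\epsilon$, and so
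$$\pi_j\|f\|^2\le C\epsilon\rho\bar\rho .$$

Now take $v=c_0(\psi_j+f)/\bar\rho$. Since $Q_S(v+w)=Q_S(v)Q_S(w)$, we have $|\varphi(v+w)-\varphi(v)\varphi(w)|\le C\epsilon$. Remove the $j$th factor by (A.2), using that $\phi$ is Lipschitz, $|\ell(w)|\le C\epsilon$ and $\phi(\ell(v))\ge1/2$. This gives
$$\varphi(c_0f/\bar\rho)\,\varphi(c_0f/\rho)-\varphi(c_0f/\bar\rho+c_0f/\rho)\le C\epsilon .$$
By (A.1), $\|f\|_K^2\le C\epsilon\rho\bar\rho$. Adding the two bounds gives $\rho\le C\epsilon\bar\rho$. For small $\epsilon$ this forces $\bar\rho=\pi_j^{1/2}$, so that $\rho\le C\delta/\gamma_j$. Part (a) follows because $1-\langle u,\psi_j\rangle\le\|f\|^2$.

(b) If $\|P_Sb\|_K>0$, put $x=c_0b/\|P_Sb\|_K$. Then $\|x\|\ge c_0$, and
$$1-\|x\|_K^2\le\varphi(x)\le e^{-c_0^2/2}+\delta(1+\|x\|).$$
Hence $\|x\|_K+\delta\|x\|\ge c$, that is, $\|P_Sb\|_K\le C(\|b\|_K+\delta\|b\|)$. The sum in (b) is the average of $\|P_Sb-P_{S^c}b\|_K^2$ over all $S$. □

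On the second half, write $\|b\|_m^2=m^{-1}\sum_i\langle X_i,b\rangle^2$, and let $\boldsymbol\varepsilon$ be the error vector. Let $\Pi_S$ project $\mathbb R^m$ on the span of the vectors $(\langle X_i,\hat u_l\rangle)_i$, $l\in S$. The next lemma is standard; its first part is a small-ball argument as in [17].

**Lemma 3.** (a) *With probability at least $1-e^{-cn}$, $\|b\|_K^2\le2\|b\|_m^2+C\|b\|^2/n$ for all $b$.*

(b) *If $S_0$ is determined by the curves, then $G(S_0)=\max_S\{\|(\Pi_{S\cup S_0}-\Pi_{S_0})\boldsymbol\varepsilon\|^2-8|S|\log n\}$ is nonnegative and has mean at most $C$.*

**Proof.** Choose a constant $T$ such that $E\min(\langle X,b\rangle^2,T)\ge3/4$ whenever $\|b\|_K=1$. Consider the largest deviation of the corresponding empirical means from their expectations over $\|b\|^2\le n/C$. By symmetrization and contraction, its mean is at most $1/8$ if $C$ is large. By the bounded differences inequality, it is at most $1/4$ with probability at least $1-e^{-cn}$. Part (a) follows by homogeneity.

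For a fixed projection $\Pi$ of rank $k$ and an independent standard Gaussian vector $g$,
$$Ee^{\|\Pi\boldsymbol\varepsilon\|^2/4}=Ee^{\langle\Pi g,\boldsymbol\varepsilon\rangle/\sqrt2}\le Ee^{\|\Pi g\|^2/4}=2^{k/2}.$$
Summing over $S$ gives $Ee^{G(S_0)/4}\le(1+\sqrt2\,n^{-2})^n\le C$. □

**Proof of Theorem 1.** If $\pi_j\gamma_j^2\ge C_0\delta^2$, let $\tilde\psi_j$ be the element of $\pm\hat U$ given by Lemma 2(a). It is unique, and different $j$ use different basis vectors, because $2(0.8)^2>1$. Otherwise put $\tilde\psi_j=0$. In both cases $e_j=\tilde\psi_j-\psi_j$ satisfies $\|e_j\|_K\le C\delta/\gamma_j$.

Let $R_j$ be the reflection that changes the sign of $\psi_j$. Applying it to all the $D_i$ preserves their law and the value of $\delta$, and replaces $\hat U$ by $R_j\hat U$. It therefore replaces $e_j$ by $-R_je_j$, and $e_k$ by $R_je_k$ for $k\ne j$. Since $R_j$ commutes with $K$, we conclude that $E\langle e_j,Ke_k\rangle=0$. For a finite set $I\subset J$, the function $b^*=\sum_{j\in I}\beta_j\tilde\psi_j$ thus has norm at most one and satisfies
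$$E\|b^*-\beta\|_K^2\le2\sum_{j\notin I}\pi_j\beta_j^2+\frac Cn\sum_{j\in I}\beta_j^2\gamma_j^{-2}.\tag{A.4}$$

Compare the values of (2.1) at $\hat b$ and $b^*$. The noise term satisfies
$$\frac2m\sum_i\varepsilon_i\langle X_i,\hat b-b^*\rangle\le\frac14\|\hat b-b^*\|_m^2+\frac8n\big\{G(\emptyset)+8(|\hat b|_0+|I|)\log n\big\}.$$
The penalty absorbs the term in $|\hat b|_0$, and we obtain
$$E\|\hat b-\beta\|_m^2\le3E\|b^*-\beta\|_K^2+C(|I|\log n+1)/n .$$
Since $\|\hat b-\beta\|_K\le\|\hat b-\beta\|\le3$, Lemma 3(a) gives $E\|\hat b-\beta\|_K^2\le2E\|\hat b-\beta\|_m^2+C/n$. Take for $I$ the finite set on which the second entry of the minimum in the theorem is the smaller. The bound passes to $\hat\beta$ by convexity. □

### A.2. Proof of Theorem 2

Put $\theta^2=\inf_{j\in J}\pi_j\beta_j^2$. Then $\sum_J\pi_j^{-1}\le\theta^{-2}=o(n)$, and the Cauchy–Schwarz inequality gives $|J|^2=o(n)$. By Lemmas 1 and 2, with probability tending to one all the $\tilde\psi_j$, $j\in J$, are nonzero, and
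$$\sum_{j\in J}(\|e_j\|_K^2/\pi_j+\|e_j\|^2)=o_p(1).\tag{A.5}$$
Let $S_0$ be the set of their indices in $\hat U$. Taking $I=J$ in (A.4), we see that $\|b^*-\beta\|_K^2$ and $\|b^*-\beta\|_m^2$ are $O_p(n^{-1})$.

We first study the unconstrained least squares fit $\tilde b$ on $S_0$. Let $\Xi$ and $\tilde\Xi$ be the $m\times|J|$ matrices with entries $\langle X_i,\psi_j\rangle/\sqrt{m\pi_j}$ and $\langle X_i,\tilde\psi_j\rangle/\sqrt{m\pi_j}$. By $|J|^2=o(n)$ and (A.5), the matrices $\Xi^\top\Xi-I$ and $\tilde\Xi-\Xi$ are $o_p(1)$ in Hilbert–Schmidt norm. Hence so is $(\tilde\Xi^\top\tilde\Xi)^{-1}\tilde\Xi^\top-\Xi^\top$. It follows that
$$\tilde b=b^*+\sum_{j\in J}z_j\pi_j^{-1/2}\tilde\psi_j,\qquad\|z-z^0\|=O_p(n^{-1/2}),\qquad z^0=m^{-1/2}\Xi^\top\boldsymbol\varepsilon .$$
The vector $z^0$ has mean zero and covariance $\sigma^2I/m$, and is independent of the $e_j$. Therefore $\|\tilde b-b^*\|=o_p(1)$, so $\tilde b$ is feasible in (2.1) with probability tending to one. Using (A.5) we also get
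$$\Big\|\tilde b-\beta-\sum_{j\in J}z_j^0\pi_j^{-1/2}\psi_j\Big\|_K=O_p(n^{-1/2}).\tag{A.6}$$
Since the errors are sub-Gaussian, $\max_jz_j^2=O_p(n^{-1}\log n)=o_p(\theta^2)$.

Let $\hat S$ be the support of $\hat b$. Put $v=\hat b-\tilde b$, $p=|\hat S\setminus S_0|$ and $q=|S_0\setminus\hat S|$. The residual vector of $\tilde b$ is $(I-\Pi_{S_0})(\boldsymbol\varepsilon+(\langle X_i,\beta-b^*\rangle)_i)$. Comparing (2.1) at $\hat b$ and $\tilde b$ therefore gives
$$\frac12\|v\|_m^2+\frac{100(p-q)\log n}n\le\frac8n\{G(S_0)+8p\log n\}+4\|\beta-b^*\|_m^2 .$$
Since $\|\tilde\psi_j\|_K^2\ge0.64\,\pi_j$, Lemmas 2(b) and 3(a) give $\|v\|_m^2\ge cq\theta^2-O_p(n^{-1})$. Hence $(p+q)\log n=O_p(1)$. With probability tending to one, $\hat S=S_0$ and $\hat b=\tilde b$. Together with (A.5), this proves (i).

Averaging (A.6) over the halves shows that $\hat\beta-\beta$ is within $O_p(n^{-1/2})$, in $\|\cdot\|_K$, of
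$$\sum_{j\in J}\pi_j^{-1/2}\psi_j\,\frac1n\sum_{i=1}^n\eta_{ij}\varepsilon_i .$$
The same calculation on the whole sample, with $e_j=0$, gives this expansion for $\hat\beta_{\rm or}-\beta$. This proves (ii). Given the curves, the squared $K$-norm of the displayed term has mean $(1+o_p(1))\sigma^2|J|/n$ and variance $O_p(|J|/n^2)$. This proves (iii). □

### A.3. Proof of Theorem 3

Theorem 1 gives one upper bound. For the other, the least squares fit $b$ over the unit ball, computed on one half, satisfies $\|b-\beta\|_m^2\le4\|m^{-1}\sum_i\varepsilon_iX_i\|$. By Lemma 3(a) its risk is $O(n^{-1/2})$.

For the lower bounds take standard normal errors. Let $F_t$ be the mixture of $N(0,1)$ and the uniform law on $[-\sqrt3,\sqrt3]$, with weights $1-t$ and $t$. Its fourth moment is at most $3$, and its Kullback–Leibler divergence from $N(0,1)$ is at most $Ct^2$. Its squared characteristic function is $\phi(u)=e^{-u^2}(1+tg(u))^2$, where $g(u)=-u^4/20+O(u^6)$. At a small fixed $u$,
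$$\phi(2u)-\phi(u)^4=2te^{-4u^2}\{g(2u)-4g(u)\}+O(t^2),$$
and the coefficient of $t$ is nonzero. So for $\gamma\le\gamma_0$ we can choose $t\le C\gamma$ such that $F=F_t$ has index at least $\gamma$.

Identify a subspace of $L_2(\mathcal I)$ with $\mathbb R^d$. For a unit vector $v$ let $\beta=v$ and $X=d^{-1/2}x$. Here $\langle x,v\rangle\sim F$, and the component of $x$ orthogonal to $v$ is an independent standard Gaussian vector. Relative to the law under which $(x,Y)$ is standard Gaussian, the sample has divergence at most $Cn(\gamma^2+d^{-1})$. Let $v$ range over a $1/2$-separated set of size $e^{cd}$, and take $d=\lceil C'\max(n\gamma^2,n^{1/2})\rceil$ with $C'$ large. Fano's inequality gives the lower bound $c/d\asymp\min\{n^{-1/2},(n\gamma^2)^{-1}\}$.

Next take $d=\lceil n^{(1-\epsilon)/2}\rceil$, and let $X=d^{-1/2}x$ where $x$ has independent coordinates with law $F$. Let $\beta$ have $s$ coordinates equal to $(c'd\log n/n)^{1/2}$ and the others zero, so that $\|\beta\|\le1$. The Varshamov–Gilbert bound provides $\exp(cs\log n)$ supports at mutual Hamming distance at least $s/2$. The divergences from the model with $\beta=0$ equal $c's\log n/2$. For small $c'$, Fano's inequality gives the lower bound $cs\log n/n$. The larger of the two bounds has the stated order. □

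### A.4. Proof of Theorem 4

Write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $P(|\xi|>n^t\zeta)=O(n^{-D})$ for all $t,D>0$, uniformly over $\mathcal Q$. Statements below hold outside events of probability $O(n^{-D})$ for every $D$. At each step we condition on the earlier batches. In this subsection $m$ denotes the batch size, so $n/m\prec1$.

Fix a small $\epsilon>0$ and put $\rho=n^{-\alpha+\epsilon}$. List the indices in $J$ as $j_1,j_2,\dots$ in decreasing order of $\pi_j\beta_j^2$. We prove by induction that, as long as $\pi_{j_t}\beta_{j_t}^2\ge\rho$, the set $\mathcal B_t$ contains a function within $O_\prec(n^{-1/2})$ of $\sum_{i\le t}\beta_{j_i}\psi_{j_i}$ in $\|\cdot\|_K$.

This suffices. It shows that $\mathcal B_s$ contains a function of loss at most $C\rho$. By Rosenthal's inequality and a union bound, on the last batch all $b\in\mathcal B_s$ satisfy
$$\hat E\langle X,b-\beta\rangle^2=(1+o(1))\|b-\beta\|_K^2,\qquad\hat E\,\varepsilon\langle X,b-\beta\rangle\prec n^{-1/2}\|b-\beta\|_K .$$
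So $\check\beta$ has loss at most $C\rho$. On the exceptional event its loss is at most $(s+1)^2$.

For the induction step, let $b\in\mathcal B_{t-1}$ be the function already found. Put $j=j_t$ and $\theta^2=\pi_j\beta_j^2\ge\rho$, and consider the scale $\lambda\in(\pi_j/2,\pi_j]$. Set
$$d=L\lambda^{-1/a}\le C\rho^{-1/a},\qquad\iota=(d/n)^{1/2}\le Cn^{-\epsilon/2}.$$

**Lemma 4.** *Suppose that, for all $p$ and $x$, the variables $\langle V,x\rangle$ and $\|V\|$ have $L_p$ norms at most $C_p\|x\|$ and $C_pd^{1/2}$. Let $\xi$ be a random scalar or operator, possibly dependent on $V$. Suppose $\|\xi\|\prec1$, and that its Hilbert–Schmidt norm has $L_p$ norm at most $C_pn^C$. Then $\|(\hat E-E)\,\xi\otimes VV^\top\|\prec\iota$.*

**Proof.** We use the noncommutative Rosenthal inequality [13]. For independent centered matrices $T_i$, Schatten norms $\|\cdot\|_p$ and $p\ge2$, it states that
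$$\Big(E\Big\|\sum T_i\Big\|_p^p\Big)^{1/p}\le C_p\Big\|\sum E(T_iT_i^*+T_i^*T_i)\Big\|_{p/2}^{1/2}+C_p\Big(\sum E\|T_i\|_p^p\Big)^{1/p}.$$
The constant is free of the dimension, so the inequality extends to Hilbert–Schmidt operators. For $T=\xi\otimes VV^\top$ we have $TT^*\preceq\|\xi\|^2\|V\|^2I\otimes VV^*$. By Hölder's inequality, $ETT^*$ has norm $O(n^td)$ for every $t>0$, and it has trace $O(n^C)$. The same holds for $ET^*T$. The deviation in the lemma therefore has $L_p$ norm $O(n^{t+C/p}\{(d/m)^{1/2}+d/m\})$. Take $p$ large and apply Markov's inequality. □

*Step 1.* The vector $Z=(K+\lambda)^{-1/2}X$ has independent coordinates with variances $v_k=\pi_k/(\pi_k+\lambda)$. Its covariance $\Sigma$ has norm at most one and trace at most $d$, and $v_j\ge1/2$. By (D1), $\zeta=Z$ satisfies
$$\|\langle\zeta,x\rangle\|_{L_p}\le C_p\|\Sigma^{1/2}x\|\quad\text{for all }p\text{ and }x.\tag{A.7}$$
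For any $\zeta$ with this property, Minkowski's inequality bounds the $L_p$ norm of $\|\zeta\|$ by $C_pd^{1/2}$. Moreover, for a fixed operator $G$ with $\|G\|\le C$,
$$\sup_k|\langle\zeta,G\psi_k\rangle|\prec1,\tag{A.8}$$
because the $p$th moments of these variables sum to at most $C_pd$.

Put $B=W(K+\lambda)^{1/2}$. Then $(B^\top B)^{-1}=I+(\hat E-E)ZZ^\top$. By Lemma 4, the orthogonal polar factor $O$ of $B$ satisfies $\|B-O\|\prec\iota$. Write $f_k=B\psi_k$ and $o_k=O\psi_k$.

Since $\sum_l\omega^{lq}=0$ for $0<q<r$, the cumulants of $V$ of order less than $r$, formed without conjugation, vanish. Hence $EV^{\otimes r}=\sum_k\tau_kf_k^{\otimes r}$, where $\tau_k=v_k^{r/2}\kappa_r(\eta_k)$. Here $|\tau_k|\le Cv_k$ and $|\tau_j|\ge c$. The vector $B^{-1}V$ satisfies (A.7), so Lemma 4 gives, for fixed $x$,
$$M(x):=E\hat M(x)=\sum_k\tau_k\langle f_k,x\rangle^{r-2}f_kf_k^\top,\qquad\|\hat M(x)-M(x)\|\prec\iota\|x\|^{r-2}.\tag{A.9}$$
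We next show that some starting value is within $2c_1$ of $\pm o_j$.

*Step 2, when $a\le(r-1)/2$.* Write $h=B(\mu+\zeta)$, where
$$\mu=(K+\lambda)^{-1/2}K(\beta-b),\qquad\zeta=(\hat E-E)(Y-\langle X,b\rangle)Z.$$
By the induction hypothesis, $\mu$ is within $O_\prec(n^{-1/2})$ of $\sum_{i\ge t}(v_{j_i}\pi_{j_i})^{1/2}\beta_{j_i}\psi_{j_i}$. In particular $\|\mu\|\le C\theta$. By Rosenthal's inequality, $m^{1/2}\zeta$ satisfies (A.7). Using (A.8), we obtain
$$\|h\|\prec\theta+\iota,\qquad\sup_k|\langle f_k,h\rangle-\langle\psi_k,\mu\rangle|\prec\iota\theta+n^{-1/2}\le Cn^{-\epsilon/2}\theta .$$
The definition of $\alpha$ gives
$$(\iota^{r-1}/\theta^{r-2})^2\le Cn^{-(r-1)}\rho^{-(r-1)/a-(r-2)}=Cn^{-\epsilon(r-1)/\alpha}.$$
Thus, by (A.9), $\theta^{2-r}\operatorname{Re}\hat M(h)$ is within $o(1)$ in operator norm of an operator $\sum_{k\in J}z_ko_ko_k^\top$ with $|z_j|\ge c$. The same is true of its best approximation of rank $s$. So $o_j$ is within $o(1)$ of the range of that approximation, and the net contains a suitable starting value.

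*Step 3, when $a\ge(r-1)/2$.* Now $\alpha\le2a/r$, so $d^{r/2}\le Cn^{1-c}$. For $V$ independent of the inner batch, (A.8) and (A.9) give
$$\|M(V)\|\prec1,\qquad\|\hat M(V)\|\prec1+\iota d^{(r-2)/2}.$$
Apply Lemma 4 conditionally on the inner batch. It shows that $\hat A$ is within $O_\prec(\iota+d^{r/2}/n)$ of its conditional mean. That mean is $\operatorname{Re}\hat E[M(V)\otimes VV^\top]$, averaged over the inner batch. By Lemma 4 again, it is within $O_\prec(\iota)$ of
$$\sum_{k,l}\tau_k\tau_l\langle f_k,f_l\rangle^{r-2}f_kf_k^\top\otimes f_lf_l^\top .$$
This operator has the form $(B\otimes B)\Lambda(B\otimes B)^\top$, where $\Lambda$ is diagonal with entries $\tau_k\tau_l\langle f_k,f_l\rangle^{r-2}$. It is therefore within $O_\prec(\iota)$ of $A_0=\sum_k\tau_k^2\,o_ko_k^\top\otimes o_ko_k^\top$. Hence $\|\hat A-A_0\|=o(1)$.

We have $A_0g=\sum_k\tau_k^2\langle o_k,go_k\rangle o_ko_k^\top$, so $E_g(A_0g)^2\preceq(\sup_k\tau_k^4)I$. Thus the compression of $A_0$ to $\mathcal T\otimes\mathcal T$ is feasible when $C_1$ is large. It is also at least as close to $\hat A$ as $A_0$ is. It follows that the solution $A$, extended by zero, satisfies $\|A-A_0\|=o(1)$.

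In particular $A(o_jo_j^\top)=\tau_j^2o_jo_j^\top+o(1)$. The left side lies in $\mathcal T\otimes\mathcal T$, so the normalized projection $H$ of $o_jo_j^\top$ on that space also satisfies $AH=\tau_j^2o_jo_j^\top+o(1)$.

Write $g=g_1H+g'$, with $g_1\sim N(0,1)$ independent of $g'$. A centered Gaussian matrix $\Gamma$ of order at most $n$ with $E(\Gamma\Gamma^\top+\Gamma^\top\Gamma)\preceq C_1I$ has expected spectral norm at most $(2C_1\log 2n)^{1/2}$ [23, Theorem 4.1.1]. By Jensen's inequality this bound applies to $Ag'$ as well as to $Ag$. So, for any constant $C'$, with probability at least $n^{-C''}$ the matrix $Ag'$ has spectral norm at most $C\sqrt{\log n}$ while $g_1\ge C'\sqrt{\log n}$. For large $C'$, the leading left singular vector of $Ag$ is then within $2c_1$ of $\pm o_j$. Take $C_2=C''+1$.

*Step 4.* By (A.9), for a unit vector $u$,
$$\operatorname{Re}\hat M(u)u=\sum_k\tau_k\langle o_k,u\rangle^{r-1}o_k+O_\prec(\iota).$$
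If $u$ is at distance $x\le2c_1$ from $\pm o_j$, the $j$th term has norm at least $c$, and the sum of the others has norm at most $Cx^2$. For small $c_1$, the next iterate is thus at distance at most $x/2+O_\prec(\iota)$. The final iterate is at distance $O_\prec(\iota)$.

Consequently $(K+\lambda)^{1/2}Wu=B^\top u=\pm\psi_j+O_\prec(\iota)$. With the appropriate sign, $w=\pm(\pi_j+\lambda)^{1/2}Wu$ satisfies
$$\|w-\psi_j\|_K^2+\lambda\|w-\psi_j\|^2\prec\lambda\iota^2\le L/n .$$
Since $\pi_j<2\lambda$, normalizing $w$ moves it by $O_\prec(n^{-1/2})$ in $\|\cdot\|_K$. Rounding $\pm\beta_j$ to the grid completes the induction. □

### A.5. Proof of Theorem 5

Perturb the standard normal density by a small multiple of the Legendre polynomial of degree $r$ on $[-1,1]$, and let $\eta^0$ have the resulting law. Put $\eta=(\eta^0+g)/\sqrt2$, with $g$ an independent standard normal variable. Then $\eta$ is standardized and sub-Gaussian. Its cumulants of orders $3,\dots,r-1$ vanish, $\kappa_r(\eta)\ne0$, and $|\kappa_q(\eta)|\le(Cq)^{Cq}$.

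Let $d=\lceil n^{(\alpha+\epsilon)/a}\rceil$ and $\theta^2=d^{-a}$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $x$ be the sum of $\eta v$ and an independent standard Gaussian vector orthogonal to $v$. Set $X=\theta x$, $\beta=v$ and $Y=\theta\eta+\varepsilon$, with $\varepsilon\sim N(0,1)$. These models belong to $\mathcal Q$, since $d\theta^2/(\theta^2+\lambda)\le\lambda^{-1/a}$. They have $K=\theta^2I_d$ and $\|\beta\|_K^2=\theta^2$.

Put $t=d^{1/2}v_1$. Let $\mathrm{Corr}$ be the supremum of $E(tf)$ over polynomials $f$ in the data with degree at most $D$ and $Ef^2=1$. The least mean squared error for estimating $t$ by a polynomial of degree at most $D$ is $1-\mathrm{Corr}^2$. By symmetry among the coordinates, it suffices to show that $\mathrm{Corr}=o(1)$ for $D=\lfloor n^c\rfloor$.

We use the following result of Schramm and Wein [21, Theorem 2.2 and Section 2.5]. Suppose one observes $S+Z$, where $Z$ is standard Gaussian and independent of $(S,t)$. Then
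$$\mathrm{Corr}^2\le\sum_{q=0}^D\frac1{q!}\sum_{i_1,\dots,i_q}\kappa(t,S_{i_1},\dots,S_{i_q})^2,$$
where $\kappa$ denotes the joint cumulant. Their target is a function of $S$, but replacing $t$ by $E(t\mid S)$ changes neither side.

Given $v$, the vector $(x,Y)$ has an independent Gaussian summand with covariance
$$\begin{pmatrix}I/2&\theta v/2\\ \theta v^\top/2&1+\theta^2/2\end{pmatrix}\succeq I/4 .$$
So the result applies to $2T$, where $T$ lists the coordinates of all the $(x_i,Y_i)$. Joint cumulants involving $t$ are the same for $S$ and for $2T$. By the law of total cumulance [3],
$$\kappa(t,T_{i_1},\dots,T_{i_q})=\sum_{\mathcal R}\kappa\big(t,\{\kappa(T_{i_l}:l\in B\mid v)\}_{B\in\mathcal R}\big),$$
where $\mathcal R$ runs over the partitions of $\{1,\dots,q\}$. Denote the summand by $\kappa_{\mathcal R}(\mathbf i)$. There are at most $q!$ partitions, and $Et=0$. The Cauchy–Schwarz inequality therefore gives
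$$\mathrm{Corr}^2\le\sum_{q=1}^D4^q\sum_{\mathcal R}\sum_{\mathbf i}\kappa_{\mathcal R}(\mathbf i)^2.\tag{A.10}$$

Consider a nonzero term. Each block involves a single observation, and its conditional cumulant is not constant in $v$. The conditional covariance of $x$ is $I_d$, so there are only two kinds of block:

- Type 0 contains at least $r$ coordinates of $x$ and no copy of $Y$.
- Type 1 contains at least one coordinate of $x$ and at least one copy of $Y$.

A block of either type with coordinates $l_1,\dots,l_{k'}$ and $p'$ copies of $Y$ has conditional cumulant $\kappa_{k'+p'}(\eta)\theta^{p'}v_{l_1}\cdots v_{l_{k'}}$.

Let $m_0$ and $m_1$ count the blocks of each type. Let $k$ and $p$ be the total numbers of $x$-entries and $Y$-entries, so that $q=k+p$. Let $w$ be the number of distinct coordinates other than the first that occur. Then
$$k\ge rm_0+m_1,\qquad p\ge m_1,\qquad w\le k/2,\qquad w\le k-m_0-m_1.\tag{A.11}$$
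The third inequality holds because, by sign symmetry, each of the $w$ coordinates occurs an even number of times. For the fourth, a joint cumulant vanishes if its arguments split into two independent groups. Hence the blocks can be ordered so that each shares a coordinate with $t$ or with an earlier block.

A joint cumulant of at most $q+1$ variables bounded by one has modulus at most $(Cq)^{Cq}$. Thus $\kappa_{\mathcal R}(\mathbf i)^2\le(Cq)^{Cq}\theta^{2p}d^{-k}$. For given $\mathcal R$ and $w$ there are at most $(q+2)^qn^{m_0+m_1}d^w$ relevant tuples $\mathbf i$. The $q$th term of (A.10) is therefore at most
$$(Cq)^{Cq}\max\,n^{m_0+m_1}d^{-H},\qquad H=ap+k-w,$$
where the maximum is subject to (A.11).

Put $\nu=\max\{0,1-2a/(r-1)\}<1$. The last two inequalities in (A.11) give
$$H\ge ap+\nu(m_0+m_1)+(1-\nu)k/2 .$$
This shows that $H\ge cq$. With the first two inequalities, it also shows that
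$$H\ge m_0\Big\{\nu+\frac{(1-\nu)r}2\Big\}+m_1\Big\{a+\frac{1+\nu}2\Big\}\ge\frac a\alpha(m_0+m_1).$$
Indeed, if $a\le(r-1)/2$, both expressions in braces equal $1+a(r-2)/(r-1)=a/\alpha$. Otherwise they equal $r/2=a/\alpha$ and $a+1/2\ge r/2$.

It follows that $n^{m_0+m_1}d^{-H}\le n^{-\epsilon H/a}\le n^{-c'q}$ for some $c'>0$. Hence
$$\mathrm{Corr}^2\le\sum_{q=1}^D\big\{(CD)^Cn^{-c'}\big\}^q=o(1)$$
when $D\le n^c$ and $c$ is small enough. □
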